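# Sparse pressure bases for singular Stokes problems: optimal condition numbers and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one regularization of the lowest-order weak Galerkin Stokes system is known to give mesh-independent preconditioned convergence when the regularization term is dense. We determine what conditioning is possible when the constant pressure is removed instead by a basis with a bounded number of nonzeros in every row and column. On quasi-uniform meshes with $N$ elements, the best condition number of the diagonally preconditioned Schur complement is of order $N$, $\log^2N$, and $1$ when each basis function occupies at most one, two, and three elements, respectively. The three-element basis reproduces the velocity of mean-zero regularization and, with exact velocity solves, gives mesh-independent convergence of MINRES and GMRES. If supports must have diameter at most $r$, the best order on these meshes is $r^{-2d/(d+2)}$ in dimension $d$, for small $r\ge18h$ and with $2d+3$ nonzeros allowed. On arbitrary simplicial meshes the order $(\log N)^{2/3}$ is always achievable, and it is optimal on a family of shape-regular triangulations of the square. The main tool is a formula, accurate up to constants, for the best condition number of a sparse basis of any hyperplane. The lower bounds concern condition numbers, not iteration counts.

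**Keywords:** Stokes flow, Regularization, Sparse null-space basis, Condition number, Expander graph, Weak Galerkin.

**Mathematics Subject Classification (2020):** 65F08, 65F35, 65F50, 65N30, 76D07

## 1 Introduction

We study how much sparsity is compatible with good conditioning when the constant pressure is removed from a discrete Stokes problem. On a bounded, connected Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$ $(d=2,3)$, the problem is

$$
-\mu\Delta\mathbf u+\nabla p=\mathbf f,\quad \nabla\cdot\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u=\mathbf g\ \text{ on }\partial\Omega, \tag{1}
$$

where $\mu>0$ and $\int_{\partial\Omega}\mathbf g\cdot\mathbf n\,dS=0$. A constant can be added to $p$, so the discrete system is singular.

The usual remedies are to pin the pressure at one location or to enforce a zero mean [1, 6, 8]. Huang and Wang [9] unified them for the lowest-order weak Galerkin (WG) method on a quasi-uniform mesh with $N$ elements. They add $-(\rho/\mu)ww^T$ to the zero block, where the unit vector $w$ has a nonzero cosine $\gamma$ with the constant vector. Their bounds for block preconditioned MINRES and GMRES are mesh independent when $\gamma$ and $\rho$ are of order one, and they have a mesh-dependent prefactor for pinning.

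By the Cauchy–Schwarz inequality, $w$ has at least $\gamma^2N$ nonzeros. The favorable case therefore has a dense block, which is cheap to apply but cannot be assembled as a sparse matrix. A Lagrange multiplier likewise produces a dense row. Lyu, An, and Xu [11] meet the same conflict for the marker-and-cell scheme: pinning spoils the conditioning, while an orthonormal mean-zero basis spoils the local stencil.

Dense rows can be removed by stretching [5] or by a sparse null-space basis [7, 16]. Howell's basis [7] has two nonzeros per row and column, but for a constant row its Gram matrix has condition number of order $N^2$. The closest positive result that we know is the sparsified Cholesky factorization of Lee, Peng, and Spielman [10]. Applied to the complete graph, it gives a well-conditioned basis of the zero-sum vectors with $O(N)$ nonzeros in total. That guarantee concerns the total count rather than each row and column, and it leaves open which sparsity patterns are feasible.

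In this work we optimize over all vectors $w$ and all bases of $w^\perp$ with at most $s$ nonzeros per row and column, where $s\ge3$ is fixed. Such a basis gives a sparse nonsingular system with the same velocity as the regularized one. The smallest condition number of its diagonally preconditioned Schur complement has the following order.

| Mesh | Restriction on each basis function | Optimal order |
|---|---|---|
| quasi-uniform | one element (pinning; the known case) | $N$ |
| quasi-uniform | at most two elements | $\log^2N$ |
| quasi-uniform | at most three elements | $1$ |
| quasi-uniform | support diameter at most $r$, where $18h\le r\le r_0(\Omega)$ and $s\ge2d+3$ | $r^{-2d/(d+2)}$ |
| worst simplicial mesh | no further restriction | $(\log N)^{2/3}$ |

In the last row, the upper bound holds for $d=2,3$, and the matching example is a shape-regular triangulation of the unit square. Thus the mesh independence obtained in [9] does not require a dense matrix. Within this class of formulations it does require three elements per basis function, nonlocal supports, and some restriction on the element sizes.

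The constructions rest on Proposition 3.1, which finds the best conditioning of a sparse basis of every hyperplane up to a constant. It uses the Ramanujan graphs of Marcus, Spielman, and Srivastava [12] and the weighted Hardy inequality [13, 14]. The idea of alternating copying with expander averaging comes from fault-tolerant circuits [15]. A related phenomenon in topology is Zung's construction of manifolds that expand in all dimensions [17].

Section 2 describes the reduced system and gives two general estimates. Section 3 treats a fixed vector $w$. Sections 4 and 5 optimize over $w$ with and without quasi-uniformity, and Section 6 contains conclusions. The main construction is given in the Appendix.

## 2 Weak Galerkin discretization and pressure bases

### 2.1 The regularized system and its reduced form

Let $K_1,\dots,K_N$, $N\ge2$, be a conforming simplicial mesh with maximum element diameter $h$. Pressures are piecewise constant, with mass matrix $M=\operatorname{diag}(|K_i|)$. A velocity $\mathbf v=\{\mathbf v^\circ,\mathbf v^\partial\}$ is constant on each element and on each facet, and the unknowns on $\partial\Omega$ are eliminated. The weak gradient of each component lies in the Raviart–Thomas space $RT_0(K)$ and is defined by

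$$
(\nabla_wv,\psi)_K=(v^\partial,\psi\cdot\mathbf n)_{\partial K}-(v^\circ,\nabla\cdot\psi)_K,\qquad\forall\psi\in RT_0(K).
$$

The positive definite matrix $A$ and the matrix $B$ are given by $\mathbf v^TA\mathbf v=\sum_K\|\nabla_w\mathbf v\|_K^2$ and $(B\mathbf v)_K=\int_{\partial K}\mathbf v^\partial\cdot\mathbf n\,dS$. With $\mathbf 1=N^{-1/2}(1,\dots,1)^T$ we have $B^T\mathbf 1=0$. The regularized system of [9] is

$$
\begin{bmatrix}\mu A&-B^T\\-B&-\frac\rho\mu ww^T\end{bmatrix}
\begin{bmatrix}\mathbf u\\p\end{bmatrix}=\begin{bmatrix}b_1\\b_2\end{bmatrix},
\qquad \rho>0,\quad\|w\|=1,\quad\gamma=w^T\mathbf 1\ne0. \tag{2}
$$

Let $S_0=BA^{-1}B^T$, let $\bar p$ be the mean of $p$, and let $\beta$ be the inf-sup constant of $\Omega$. The following bounds are standard. We include the proof because we need them without quasi-uniformity.

**Lemma 2.1.** *On every mesh, $\beta^2\|p-\bar p\|_{L^2}^2\le p^TS_0p\le d\,\|p-\bar p\|_{L^2}^2$.*

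*Proof.* We have $p^TS_0p=\sup_{\mathbf v}(p^TB\mathbf v)^2/\mathbf v^TA\mathbf v$. Taking constant $\psi$ shows that $(B\mathbf v)_K=\int_K\operatorname{tr}\nabla_w\mathbf v$, which gives the upper bound.

For $\mathbf v\in H_0^1(\Omega)^d$, let $Q\mathbf v$ consist of its element and facet averages. Then $(BQ\mathbf v)_K=\int_K\nabla\cdot\mathbf v$, and $\nabla_wQ\mathbf v$ is the elementwise $L^2$ projection of $\nabla\mathbf v$. This gives the lower bound. ∎

A *pressure basis* for $w$ is an $N\times(N-1)$ matrix $Z$ whose columns span $w^\perp$. Every basis of a complement of the constant pressures has this form. The reduced system is

$$
\mathcal A_Z\begin{bmatrix}\mu\mathbf u\\y\end{bmatrix}=\begin{bmatrix}b_1\\\mu Z^Tb_2\end{bmatrix},
\qquad
\mathcal A_Z=\begin{bmatrix}A&-B^TZ\\-Z^TB&0\end{bmatrix}. \tag{3}
$$

**Lemma 2.2.** *Systems (2) and (3) are nonsingular. For every $\rho$ and every right-hand side they have the same velocity, and $p-Zy$ is constant.*

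*Proof.* By Lemma 2.1 and $\gamma\ne0$, both $S_0+\rho ww^T$ and $Z^TS_0Z$ are positive definite. Write $p=Zy+t\mathbf 1$ in (2) and multiply the second equation by $Z^T$. The result is (3). ∎

We call a matrix *$s$-sparse* if every row and every column has at most $s$ nonzeros. If $Z$ is $s$-sparse, then $Z^TB$ has at most $sd(d+1)$ nonzeros per row and $2s$ per column. The quantity to be minimized is

$$
\kappa(Z)=\frac{\lambda_{\max}(S_Z)}{\lambda_{\min}(S_Z)},\qquad S_Z=Z^TS_0Z .
$$

Rescaling the columns of $Z$ preserves sparsity, so the minimization includes every positive diagonal Schur complement preconditioner.

### 2.2 Convergence of MINRES and GMRES

Scale $Z$ so that $\|M^{1/2}Z\|\le1$, and define

$$
\mathcal P_d=\begin{bmatrix}A&0\\0&I\end{bmatrix},\qquad
\mathcal P_t=\begin{bmatrix}A&0\\-Z^TB&-I\end{bmatrix},\qquad
\varrho=\frac{\sqrt{\kappa(Z)}-1}{\sqrt{\kappa(Z)}+1}.
$$

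The next estimate follows from the usual polynomial argument; see [4].

**Proposition 2.1.** *Apply MINRES to $\mathcal P_d^{-1}\mathcal A_Z$ and unrestarted GMRES to $\mathcal P_t^{-1}\mathcal A_Z$, both in the $\mathcal P_d$ inner product. Their residuals satisfy, respectively,*

$$
\|\mathbf r_{2k+1}\|\le\big(1+\sqrt{1+4d}\big)\varrho^k\|\mathbf r_0\|,
\qquad
\|\mathbf r_{k+1}\|\le2\big(\sqrt d+d\big)\varrho^k\|\mathbf r_0\| .
$$

*Proof.* We have $S_Z\le dI$. Let $q$ be a scaled Chebyshev polynomial of degree $k$ with $q(0)=1$ and $|q|\le2\varrho^k$ on the spectrum of $S_Z$. Every eigenvalue $t\neq1$ of $\mathcal P_d^{-1}\mathcal A_Z$ has $t^2-t$ in that spectrum. The polynomial $(1-t)q(t^2-t)$ therefore gives the first bound.

For the second bound, use

$$
\mathcal G=\mathcal P_t^{-1}\mathcal A_Z=\begin{bmatrix}I&-A^{-1}B^TZ\\0&S_Z\end{bmatrix},
\qquad
(I-\mathcal G)q(\mathcal G)=\begin{bmatrix}0&A^{-1}B^TZ\,q(S_Z)\\0&(I-S_Z)q(S_Z)\end{bmatrix},
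$$

together with $\|A^{-1/2}B^TZ\|\le\sqrt d$ and $\|I-S_Z\|\le d$. ∎

### 2.3 Two estimates for the condition number

It is convenient to use $L^2$-orthonormal coordinates. Set

$$
\nu_i=\frac{|K_i|}{|\Omega|},\quad e=(\sqrt{\nu_i})_{i=1}^N,\quad\Pi=I-ee^T,\quad Y=M^{1/2}Z,\quad a=\frac{M^{-1/2}w}{\|M^{-1/2}w\|}.
$$

The columns of $Y$ form a basis of $a^\perp$, and $\gamma\ne0$ means $e^Ta\ne0$. Let $\hat\kappa$ be the condition number of $Y^T\Pi Y$. Lemma 2.1 gives

$$
\frac{\beta^2}d\,\hat\kappa\le\kappa(Z)\le\frac d{\beta^2}\,\hat\kappa, \tag{4}
$$

so it suffices to estimate $\hat\kappa$. Since $Y$ maps onto $a^\perp$ and $\Pi Y$ maps onto $e^\perp$,

$$
\lambda_{\min}(Y^TY)=\min_{0\ne x\perp a}\frac{\|Y^Tx\|^2}{\|x\|^2},\qquad
\lambda_{\min}(Y^T\Pi Y)=\min_{0\ne x\perp e}\frac{\|Y^Tx\|^2}{\|x\|^2}. \tag{5}
$$

We call $Y$ *normalized* if its longest column has length one. This can be assumed in every lower bound. We write $f\circ a$ for the entrywise product and $\varepsilon_i$ for the coordinate vectors. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega$ and $s$.

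**Lemma 2.3.** *Let $Y$ be a normalized $s$-sparse basis of $a^\perp$, and let $\mathcal I_j$ be the support of its $j$th column.*

*(a) For every $f\in\mathbb R^N$ and every choice of indices $i_j\in\mathcal I_j$,*

$$
\|Y^T(f\circ a)\|^2\le\sum_j\sum_{i\in\mathcal I_j}a_i^2(f_i-f_{i_j})^2. \tag{6}
$$

*(b) If $e^Ta\neq0$ and $s\max_i\nu_i\le1/2$, then $\lambda_{\min}(Y^TY)\ge1/(2\hat\kappa)$ and*

$$
\|x\|^2\le5s\hat\kappa\left(\|Y^Tx\|^2+(e^Tx)^2\right),\qquad\forall x\in\mathbb R^N. \tag{7}
$$

*Proof.* Column $j$ is orthogonal to $a$, so we may subtract $f_{i_j}$ from $f$ in the $j$th entry of $Y^T(f\circ a)$. The Cauchy–Schwarz inequality then gives (6). It also gives $\|Y\|^2\le s$.

A column $y$ of length one has $(e^Ty)^2\le s\max_i\nu_i\le1/2$. Hence $\lambda_{\max}(Y^T\Pi Y)\ge1/2$ and $\lambda_{\min}(Y^TY)\ge\lambda_{\min}(Y^T\Pi Y)\ge1/(2\hat\kappa)$. By (5),

$$
\|\Pi x\|^2\le2\hat\kappa\|Y^T\Pi x\|^2\le4\hat\kappa\left(\|Y^Tx\|^2+s(e^Tx)^2\right).
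$$

Adding $(e^Tx)^2$ gives (7). ∎

The second estimate concerns a constraint imposed on only part of the mesh.

**Lemma 2.4.** *Let $a$ be supported in a set $\mathcal I$ of elements with volume fraction $\phi=\sum_{i\in\mathcal I}\nu_i$, and let $e^Ta\ne0$. Let $Y_{\mathcal I}$ be a basis of $a^\perp$ in $\mathbb R^{\mathcal I}$ with $\Lambda_1^{-1}I\le Y_{\mathcal I}^TY_{\mathcal I}\le\Lambda_2I$, where $\Lambda_1,\Lambda_2\ge1$. Complete it to $Y$ with the vectors $\varepsilon_i$, $i\notin\mathcal I$. Then*

$$
\hat\kappa\le\frac{3\Lambda_2\,\phi}{(e^Ta)^2}\,\max\{\Lambda_1,\phi^{-1}\}.
$$

*Proof.* Put $\theta=(e^Ta)^2/\phi\le1$. Write $x\perp e$ as $x=ta+x'+x''$, where $x'\perp a$ is supported in $\mathcal I$ and $x''$ is supported outside $\mathcal I$. Then

$$
\|Y^Tx\|^2\ge\Lambda_1^{-1}\|x'\|^2+\|x''\|^2,\qquad |t|\,|e^Ta|\le\sqrt\phi\,\|x'\|+\|x''\|.
$$

It follows that

$$
\|x\|^2\le3\theta^{-1}\left(\|x'\|^2+\phi^{-1}\|x''\|^2\right)\le3\theta^{-1}\max\{\Lambda_1,\phi^{-1}\}\|Y^Tx\|^2 .
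$$

Now use (5) and $\|Y\|^2\le\Lambda_2$. ∎

## 3 Sparse bases for a given regularization vector

Let $a$ be any unit vector, numbered so that the weights $m_i=a_i^2$ are nonincreasing. Set $H(n)=\sum_{i\le n}m_i$ and $T(n)=\sum_{i>n}m_i$, and define

$$
\Theta(a)=1+\max_{n,k}\ H(n)\,T(2^kn)\sum_{l=0}^k\frac1{2^ln\,m_{2^ln+1}} . \tag{8}
$$

The maximum is over integers $n\ge1$ and $k\ge0$ with $T(2^kn)>0$. It is taken to be zero if there are none.

**Proposition 3.1.** *There is an absolute constant $C_0\ge1$ such that the following hold for every $N$ and every unit vector $a\in\mathbb R^N$.*

*(a) There is a 3-sparse basis $Y$ of $a^\perp$ with $(C_0\Theta(a))^{-1}I\le Y^TY\le6I$.*

*(b) Every normalized $s$-sparse basis $Y$ of $a^\perp$ has $\lambda_{\min}(Y^TY)\le6s^2/\Theta(a)$. In particular, the condition number of $Y^TY$ is at least $\Theta(a)/(6s^2)$.*

Part (a) is proved in the Appendix. Part (b) follows by testing with step functions.

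**Lemma 3.1.** *Let $Y$ be as in (b). Let $n_l=2^ln<N$ for $0\le l\le k$, and let $f_i=\sum_{l:\,n_l<i}\delta_l$. Then*

$$
\|Y^T(f\circ a)\|^2\le6s(s-1)\sum_ln_l\,m_{n_l+1}\,\delta_l^2 .
$$

*Proof.* Put $b_l=|a_{n_l+1}\delta_l|$ and take $i_j=\min\mathcal I_j$ in (6). For $u<v$, monotonicity of the weights gives

$$
|a_v|\,|f_v-f_u|\le\sum_{l:\,u\le n_l<v}b_l\le\sum_{l:\,n_l\ge u}b_l .
$$

Each index $u$ occurs as $i_j$ in at most $s(s-1)$ nonzero terms of (6). Moreover,

$$
\sum_{u\ge1}\Big(\sum_{l:\,n_l\ge u}b_l\Big)^2
=\sum_{l,l'}2^{-|l-l'|/2}\sqrt{n_ln_{l'}}\,b_lb_{l'}\le6\sum_ln_lb_l^2,
$$

because $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. ∎

*Proof of Proposition 3.1(b).* The squared distance from $f\circ a$ to $\operatorname{span}(a)$ is the variance

$$
\operatorname{Var}(f)=\sum_{u<v}m_um_v(f_u-f_v)^2 .
$$

Hence (5) gives

$$
\lambda_{\min}(Y^TY)\operatorname{Var}(f)\le\|Y^T(f\circ a)\|^2. \tag{9}
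$$

Take $\delta_l=1/(n_lm_{n_l+1})$ and $R=\sum_l\delta_l$. Then $\operatorname{Var}(f)\ge H(n)T(n_k)R^2$, while Lemma 3.1 bounds the right side of (9) by $6s(s-1)R$. Thus $\lambda_{\min}(Y^TY)(\Theta(a)-1)\le6s(s-1)$. Adding $\lambda_{\min}(Y^TY)\le1$ completes the proof. ∎

We can now say which regularizations have a sparse, well-conditioned equivalent.

**Proposition 3.2.** *On any mesh, every $w$ with $\gamma\ne0$ has a 3-sparse pressure basis with*

$$
\kappa(Z)\le C\,\frac{\Theta(a)}{(e^Ta)^2}.
$$

*If $s\max_i\nu_i\le1/2$, then every $s$-sparse pressure basis for $w$ satisfies*

$$
\kappa(Z)\ge c\max\{\Theta(a),(e^Ta)^{-2}\}.
$$

*Proof.* For the upper bound, use Proposition 3.1(a) and Lemma 2.4 with $\mathcal I=\{1,\dots,N\}$. For the lower bound, use Proposition 3.1(b), Lemma 2.3(b), and (7) with $x=a$. ∎

The condition of [9] that $\gamma$ be of order one is therefore not sufficient for a sparse equivalent. On a mesh with equal volumes, $w\propto(\sqrt N,1,\dots,1)^T$ has $\gamma^2\ge1/2$, but $n=1$ and $k=0$ in (8) give $\Theta\ge(N-1)/2$.

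## 4 Optimal condition numbers on quasi-uniform meshes

In this section we assume $h^d\le\tau|K_i|$ for all $i$, and constants may also depend on $\tau$. Element volumes then differ by at most a factor $\tau$, so $1/(\tau N)\le\nu_i\le\tau/N$. Since $\kappa(Z)\ge1$, lower bounds need only be proved for large $N$.

### 4.1 Three elements per basis function

**Proposition 4.1.** *Every $w$ with $\gamma\ne0$ has a 3-sparse pressure basis with*

$$
\kappa(Z)\le C\,N\|w\|_\infty^2/\gamma^2 .
$$

*In particular, the mean-zero pressures have a 3-sparse basis with $\kappa(Z)\le C$. For every $\eta>0$ they also have an $s$-sparse basis with $\kappa(Z)\le(1+\eta)d/\beta^2$, where $s$ depends only on $\eta$ and $\tau$.*

*Proof.* In (8) we have $H(n)\le nm_1$ and $T(2^kn)\le Nm_{2^kn+1}$. The sum over $l$ is at most $2/(nm_{2^kn+1})$. Therefore

$$
\Theta(a)\le1+2N\|a\|_\infty^2\le3\tau N\|w\|_\infty^2. \tag{10}
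$$

Also,

$$
(e^Ta)^2=\frac{N\gamma^2}{|\Omega|\,w^TM^{-1}w}\ge\frac{\gamma^2}{\tau}.
$$

The first claim follows from Proposition 3.2.

For the mean-zero condition, $a=e$, $\Pi Y=Y$, and $\Theta(e)\le1+2\tau$. The spectrum of $Y^TY$ thus lies in a positive interval depending only on $\tau$. Choose a polynomial $q$ with $1\le tq(t)^2\le1+\eta$ on this interval. The basis $Yq(Y^TY)$ has $\hat\kappa\le1+\eta$, and its sparsity is bounded in terms of the degree of $q$. Apply (4). ∎

Together with Lemma 2.2 and Proposition 2.1, this gives a sparse nonsingular system that has the velocity of the mean-zero regularization. Its convergence bounds are independent of $h$ and $\mu$.

### 4.2 One or two elements per basis function

With one element per basis function, $a=\pm\varepsilon_i$ for some $i$. This is pinning. Proposition 3.2 gives the known optimal order $N$.

**Proposition 4.2.** *Every $s$-sparse pressure basis with at most two nonzeros per column, for any $w$, satisfies $\kappa(Z)\ge c\log^2N$. There is a 3-sparse pressure basis with two nonzeros per column and $\kappa(Z)\le C\log^2N$.*

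*Proof.* For the lower bound, assume $s\ge2$ and let $\mathcal I$ be the support of $a$. A column that meets $\mathcal I$ has two nonzeros in $\mathcal I$, so these columns are the edges of a graph on $\mathcal I$. The graph is connected, since the restriction of $a$ to any component lies in $\ker Y^T$. By linear independence it has at most $|\mathcal I|-1$ edges. It is therefore a tree, of degree at most $s$.

Give vertex $i$ the mass $a_i^2$. Choose a centroid $o$, so that each component of the tree with $o$ removed has mass at most $1/2$. Let $\ell_i$ be the distance from $o$. If $f$ changes by at most one across each edge, then (6), with $i_j$ the endpoint nearer to $o$, gives

$$
\|Y^T(f\circ a)\|^2\le1 .
$$

Put $R=\log N/(2\log s)$. There are two cases.

Suppose first that $\{\ell_i\le R/2\}$ has mass at least $1/4$. Take $f=\max\{R-\ell,0\}$ and $x=f\circ a$. Then $\|x\|^2\ge R^2/16$. The support of $x$ has at most $s\sqrt N$ elements, so $(e^Tx)^2\le s\tau N^{-1/2}\|x\|^2$. By (7),

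$$
1\le5s\hat\kappa\left(16R^{-2}+s\tau N^{-1/2}\right).
$$

Otherwise, $\{\ell_i>R/2\}$ has mass greater than $3/4$. Divide the components into two groups that each contain at least $1/8$ of mass from this set. This is possible because each component has mass at most $1/2$. Take $f=\alpha_1\ell$ on the first group, $f=\alpha_2\ell$ on the second, and $f_o=0$. Choose $\alpha_1^2+\alpha_2^2=1$ so that $x=f\circ a$ is orthogonal to $e$. Then $\|x\|^2\ge R^2/32$, and (7) gives $R^2/32\le5s\hat\kappa$. In both cases $\hat\kappa\ge c\log^2N$.

For the upper bound, take the columns $\varepsilon_v-2^{-1/2}\varepsilon_{\lfloor v/2\rfloor}$, $2\le v\le N$. Call $k=\lfloor\log_2v\rfloor$ the level of $v$, and let $J$ be the number of levels. The columns are orthogonal to the vector $\tilde a$ with entries $2^{-k/2}$, and

$$
\|Y\|\le2,\qquad\|\tilde a\|\le\sqrt J,\qquad e^T\tilde a\ge\tau^{-1/2}.
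$$

For $x\perp e$, put $g=Y^Tx$ and $z=x-x_1\tilde a$. Then $z_1=0$ and $z_v=2^{-1/2}z_{\lfloor v/2\rfloor}+g_v$. The restrictions to successive levels satisfy

$$
\|z^{(k)}\|\le\|z^{(k-1)}\|+\|g^{(k)}\|,
$$

so $\|z^{(k)}\|\le\sqrt J\|g\|$. Consequently,

$$
\|z\|\le J\|g\|,\qquad
|e^Tz|\le\sum_{k<J}\sqrt{\tau2^k/N}\,\sqrt J\|g\|\le4\sqrt{\tau J}\,\|g\| .
$$

Since $e^Tx=0$, we get $|x_1|\le4\tau\sqrt J\|g\|$ and $\|x\|\le(1+4\tau)J\|g\|$. By (5), $\hat\kappa\le4(1+4\tau)^2J^2$. ∎

### 4.3 Basis functions with small support diameter

The three elements of a basis function in Proposition 4.1 may be far apart. The next result shows that this is unavoidable and determines the cost of locality.

**Proposition 4.3.** *Let $h\le r\le1$. If $Z$ is $s$-sparse and every basis function has support of diameter at most $r$, then $\kappa(Z)\ge c\,r^{-2d/(d+2)}$.*

*Conversely, there is $r_0=r_0(\Omega)\in(0,1)$ such that, for $18h\le r\le r_0$, some $(2d+3)$-sparse pressure basis with these support diameters has $\kappa(Z)\le C\,r^{-2d/(d+2)}$.*

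*Proof.* The lower bound is a localization argument of IMS type [3]. If $s\max_i\nu_i>1/2$, then $r$ is bounded below and there is nothing to prove. Otherwise put $\sigma=r^{2/(d+2)}\ge h$. Let $\chi(\xi)=\prod_k\cos(\pi\xi_k/2)$ on $[-1,1]^d$, extended by zero, so that $\sum_{j\in\mathbb Z^d}\chi(\xi-j)^2=1$.

With $\xi_i$ the barycenter of $K_i$, define vectors $x^j$ by $x_i^j=\chi(\xi_i/\sigma-j)\,a_i$. Then $\sum_j\|x^j\|^2=1$. The function $\chi$ is Lipschitz and its translates have bounded overlap, so (6) gives

$$
\sum_j\|Y^Tx^j\|^2\le C(r/\sigma)^2 .
$$

The elements supporting $x^j$ lie in a cube of side $4\sigma$, so $(e^Tx^j)^2\le C\sigma^d\|x^j\|^2$. Summing (7) over $j$ yields

$$
1\le C\hat\kappa\left(r^2/\sigma^2+\sigma^d\right)=2C\hat\kappa\,r^{2d/(d+2)} .
$$

For the upper bound we use a discrete Hodge–Dirac operator with one additional tensor factor. Set

$$
\ell=r/6,\qquad n=\lceil r^{-d/(d+2)}\rceil,\qquad q=\lceil(\ell/3h)^d\rceil .
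$$

For $1\le k\le d$, let $Y_k$ be the $n\times(n-1)$ matrix of consecutive differences. The eigenvalues of $Y_k^TY_k$ lie in $[4/n^2,4]$. Let $Y_{d+1}$ be the 3-sparse basis of the zero-sum vectors in $\mathbb R^q$ from Proposition 3.1, taken to be empty if $q=1$. By (10), its Gram eigenvalues lie in $[1/(3C_0),6]$. Define

$$
\Gamma_k=\begin{bmatrix}0&Y_k\\Y_k^T&0\end{bmatrix},\qquad
\Sigma_k=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
D=\sum_{k=1}^{d+1}\Sigma_1\otimes\dots\otimes\Sigma_{k-1}\otimes\Gamma_k\otimes I\otimes\dots\otimes I .
$$

The terms of $D$ anticommute, so $D^2$ is the Kronecker sum of the matrices $\Gamma_k^2$. Its kernel is spanned by the indicator of the $n^dq$ indices that belong to the first block in every factor. Let $a$ be this indicator, scaled to unit length. The other eigenvalues of $D^2$ lie in $[c/n^2,4d+6]$.

The matrix $\Sigma_1\otimes\dots\otimes\Sigma_{d+1}$ anticommutes with $D$ and has trace one. Let $\mathcal I_\pm$ be the index sets on which it equals $\pm1$. Then $|\mathcal I_+|=|\mathcal I_-|+1$, and $a$ is supported in $\mathcal I_+$. The block of $D$ with rows $\mathcal I_+$ and columns $\mathcal I_-$ is thus a $(2d+3)$-sparse basis of $a^\perp$, with Gram eigenvalues in $[c/n^2,4d+6]$.

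It remains to identify $\mathcal I_+$ with mesh elements. For $k\le d$, interleave the two blocks so that $\Gamma_k$ is tridiagonal. The first $d$ factors then index a lattice of $(2n-1)^d$ points, and $D$ couples only equal or adjacent points. Each point carries at most $q$ indices of $\mathcal I_+$.

Represent the lattice by adjacent cubes of side $\ell$. The whole block has side at most $r^{2/(d+2)}$, so it fits in $\Omega$ when $r\le r_0$. Each cube contains at least $q$ elements: those meeting the concentric cube of side $\ell/3\ge h$ lie inside it, and each has volume at most $h^d$. Assign the indices at each lattice point to distinct elements of its cube. Every column is then supported in a cube of side $3\ell$, whose diameter is less than $r$.

Finally,

$$
\phi\le(2n)^dq\max_i\nu_i,\qquad
\phi\ge(e^Ta)^2\ge n^dq\min_i\nu_i\ge c\,(nr)^d .
$$

Thus $\phi/(e^Ta)^2\le2^d\tau$, and Lemma 2.4 gives $\hat\kappa\le C\max\{n^2,(nr)^{-d}\}\le Cr^{-2d/(d+2)}$. ∎

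For $r=18h$, the optimal order is $N^{1/2}$ in two dimensions and $N^{2/5}$ in three. Even fully local bases are therefore polynomially better conditioned than pinning, although none is uniformly conditioned.

## 5 Optimal condition numbers without quasi-uniformity

When the volume is spread over many element sizes, $\Theta(a)$ and $(e^Ta)^{-2}$ cannot both remain bounded. Balancing their effects produces the exponent $2/3$.

**Proposition 5.1.** *Every conforming simplicial mesh of $\Omega$ admits a 3-sparse pressure basis with $\kappa(Z)\le C(\log N)^{2/3}$.*

*There are triangulations of the unit square into right isosceles triangles, with $N\to\infty$, on which every $s$-sparse pressure basis, for any $w$, has $\kappa(Z)\ge c(\log N)^{2/3}$.*

*Proof.* For the upper bound, number the elements by decreasing volume. Put $J=\lfloor\log_2N\rfloor+1$ and $L=\lceil J^{1/3}\rceil$. Partition the indices into at most $\lceil J/L\rceil$ windows $[2^{jL},2^{(j+1)L})\cap[1,N]$.

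Let $\mathcal I$ be a window of largest volume fraction $\phi$, and let $b$ be its first index. Then $\phi\ge L/(2J)$. Also $b\nu_b\le2\phi$. This is clear if $b=1$; otherwise it follows because the indices $b/2,\dots,b-1$ lie in the preceding window.

Define $a\ge0$ to be zero outside $\mathcal I$ and

$$
a_i^2=\frac1W\Big(\frac{\nu_i}\phi+\frac1{Li}\Big),\qquad i\in\mathcal I,
$$

where $W$ makes $a$ a unit vector. Since $\sum_{i\in\mathcal I}1/i\le L$, we have $1\le W\le2$ and $(e^Ta)^2\ge\phi/2$.

Renumber $\mathcal I$ starting from one. Its weights satisfy $m_1\le3/b$ and, for $1\le t<|\mathcal I|$,

$$
\frac1{t\,m_{t+1}}\le\frac{2L(b+t)}t\le4L\max\{b/t,1\}.
$$

In (8), at most $L$ of the values $t=2^ln$ are at least $b$, because $|\mathcal I|<2^Lb$. The sum over $l$ is therefore at most $4L(2b/n+L)$. Since $H(n)\le\min\{1,3n/b\}$, we obtain

$$
\Theta(a)\le1+4L(6+L).
$$

Proposition 3.1(a) and Lemma 2.4 now give $\hat\kappa\le C\max\{L^2,J/L\}\le CJ^{2/3}$.

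For the lower bound, take a new integer parameter $J$ and divide the unit square into $J$ vertical strips of equal width. Divide strip $j$, $0\le j<J$, into $J4^j$ squares of side $2^{-j}/J$. Join the center of each square to its corners, and also to the midpoint of its right side if that side borders the next strip. This is a conforming mesh of right isosceles triangles, and $\log N$ is of order $J$.

Strip $j$ contains at most $5J4^j$ triangles, each of area $4^{-j}/(4J^2)$ or half of that. The decreasing rearrangement of the areas therefore satisfies

$$
\nu_i^*\le\frac2{iJ}. \tag{11}
$$

We may assume that $J$ is large enough for Lemma 2.3(b) to apply.

Let $Y$ be any normalized $s$-sparse basis, number the entries of $a$ as in Section 3, and put $f_i=\lceil\log_2i\rceil$. Monotonicity gives $\sum_l2^lm_{2^l+1}\le2$. Hence Lemma 3.1 with $n=1$ and $\delta_l=1$ yields $\|Y^T(f\circ a)\|^2\le12s^2$. By (9) and Lemma 2.3(b),

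$$
\operatorname{Var}(f)\le\Lambda^2,\qquad\text{where }\Lambda=\sqrt{24s^2\hat\kappa}\ge1 .
$$

Let $\mathsf m_l=\sum_{i:\,f_i=l}m_i$ and $\bar l=\sum_ll\,\mathsf m_l$. The rearrangement inequality, (11), and $\sum_{i:\,f_i=l}1/i\le1$ give

$$
|e^Ta|\le\sqrt{2/J}\,\sum_i|a_i|/\sqrt i\le\sqrt{2/J}\,\sum_l\sqrt{\mathsf m_l}.
$$

As in Carlson's inequality [2], the Cauchy–Schwarz inequality gives

$$
\Big(\sum_l\sqrt{\mathsf m_l}\Big)^2
\le\sum_l\mathsf m_l\big(\Lambda^2+(l-\bar l)^2\big)\sum_{l\in\mathbb Z}\frac1{\Lambda^2+(l-\bar l)^2}
\le2\Lambda^2\Big(\frac1{\Lambda^2}+\frac\pi\Lambda\Big)\le9\Lambda .
$$

Taking $x=a$ in (7), we conclude that $1\le90s\hat\kappa\Lambda/J$. Thus $\hat\kappa^{3/2}\ge cJ$. ∎

## 6 Conclusions

We have determined the optimal conditioning of sparse pressure bases for the WG Stokes system under several restrictions on their supports. On quasi-uniform meshes, the dense mean-zero regularization has an equivalent 3-sparse basis with uniformly bounded condition number (Proposition 4.1). Two elements per basis function cost $\log^2N$ (Proposition 4.2), and supports of diameter $r$ cost $r^{-2d/(d+2)}$ (Proposition 4.3). Without quasi-uniformity, the worst-case cost is $(\log N)^{2/3}$ (Proposition 5.1). The condition number estimates use only Lemma 2.1, so they also apply to other discretizations with piecewise constant pressures that satisfy such bounds.

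The lower bounds apply to sparse bases combined with diagonal Schur complement preconditioners. They are not bounds on iteration counts, since Krylov methods can exploit isolated eigenvalues, as the analysis of pinning in [9] shows. The constant $C_0$ furnished by our proof is large, and we have made no numerical experiments. We therefore claim no practical speedup over a matrix-free application of $ww^T$.

## Appendix A. Proof of Proposition 3.1(a)

We use two published results.

**Ramanujan graphs** [12]. For every $n=8\cdot2^j$, $j\ge0$, there is a bipartite graph with $n$ left vertices of degree 16 and $2n$ right vertices of degree 8 whose biadjacency matrix has second singular value at most $\sqrt{15}+\sqrt7$. These graphs are obtained by successive 2-lifts of $K_{8,16}$.

**Hardy's inequality** [13, 14]. For finite sequences $\pi_k\ge0$, $c_k>0$, and $\delta_k\in\mathbb R$,

$$
\sum_k\pi_k\Big(\sum_{j\le k}\delta_j\Big)^2\le4\max_k\Big[\sum_{j\le k}\frac1{c_j}\sum_{j\ge k}\pi_j\Big]\sum_kc_k\delta_k^2. \tag{12}
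$$

In this appendix, $C$ is an absolute constant. Zero entries of $a$ are handled by coordinate vectors and do not affect $\Theta(a)$. We may therefore assume $m_1\ge\dots\ge m_N>0$.

**The pattern.** We construct a directed graph on the positive integers that does not depend on $a$ or $N$. Every $v\ge2$ has one or two parents, which are smaller than $v$, and every vertex has at most two children. Put

$$
n_k=8\cdot2^k,\qquad t_k=44n_k,\qquad U_0=\{1,\dots,t_0\},\qquad U_k=\{t_{k-1}+1,\dots,t_k\}\quad(k\ge1).
$$

Let $V_k$ consist of the last $n_k$ vertices of $U_k$. In $U_0$, the parent of $v$ is $\lfloor v/2\rfloor$, so the vertices of $V_0$ have no children in $U_0$.

For $k\ge1$ and $n=n_{k-1}$, divide $U_k$ into seven consecutive layers of sizes

$$
2n,\ 4n,\ 8n,\ 16n,\ 8n,\ 4n,\ 2n .
$$

The last layer is $V_k$. Starting from $V_{k-1}$, form each of the first four layers by giving every vertex of the preceding layer two children of its own. Each vertex of $V_{k-1}$ then has 16 descendants in the fourth layer.

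Identify $V_{k-1}$ with the left side of the Ramanujan graph, and identify the 16 descendants of each vertex with its 16 edges. Form each of the last three layers by merging disjoint pairs of vertices. Choose the pairs so that the eight edges at each right vertex merge into one vertex of $V_k$.

Let $(Pf)_v=\sum_uP_{vu}f_u$ be the average of $f$ over the parents of $v$. Equip each layer with the root-mean-square norm. From one layer to the next, $P$ preserves constants and means and is a contraction. The composite map from $V_{k-1}$ to $V_k$ is the biadjacency matrix divided by 8. Its norm $\lambda_k$ on functions of mean zero therefore satisfies

$$
\sqrt2\,\lambda_k\le\frac{\sqrt{15}+\sqrt7}8<\frac56. \tag{13}
$$

**The basis.** The columns of $Y$ are

$$
y_v=\varepsilon_v-\sum_uP_{vu}\frac{a_v}{a_u}\,\varepsilon_u,\qquad2\le v\le N .
$$

They are orthogonal to $a$, and they are independent by triangularity. The matrix $Y$ is 3-sparse. With $g_v=f_v-(Pf)_v$ for $v\ge2$ and $g_1=0$,

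$$
\|Y^T(f\circ a)\|^2=\mathcal E:=\sum_vm_vg_v^2 .
$$

A parent has at least the weight of its child and has at most two children. Jensen's inequality therefore gives

$$
\sum_{v\ge2}m_v(Pf)_v^2\le2\sum_um_uf_u^2. \tag{14}
$$

Hence $\|Y\|^2\le(1+\sqrt2)^2<6$. By (5), it remains to prove $\operatorname{Var}(f)\le C\Theta(a)\mathcal E$.

**Fluctuations within the stages.** For $v>N$, set $m_v=0$ and extend $f$ by $f_v=(Pf)_v$. Let $\bar f_k$ and $\sigma_k$ be the unweighted mean and standard deviation of $f$ on $V_k$. Define

$$
\bar f_{-1}=f_1,\qquad\delta_k=\bar f_k-\bar f_{k-1},\qquad\omega_k=t_km_{t_k},\qquad\mathcal E_k=\sum_{v\in U_k}m_vg_v^2 .
$$

Monotonicity gives $\omega_k\le2\omega_{k-1}$.

For $v\in U_0$, the difference $f_v-f_1$ is a sum of at most eight values $g_u$ with $u\le v$. Thus $m_v(f_v-f_1)^2\le8\mathcal E_0$, and

$$
\sum_{v\in U_0}m_v(f_v-f_1)^2+\omega_0(\sigma_0^2+\delta_0^2)\le C\mathcal E_0. \tag{15}
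$$

For $k\ge1$, the restriction of $f$ to $V_k$ is the image of $f|_{V_{k-1}}$ under the composite map, plus seven further terms. Each of these is the image of $g$ on one layer under a contraction. Every layer has at least $n_k$ vertices, so the sum of the seven terms has norm at most

$$
\eta_k=\Big(\frac7{n_k}\sum_{v\in U_k}g_v^2\Big)^{1/2},\qquad\text{and}\qquad\omega_k\eta_k^2\le308\,\mathcal E_k .
$$

It follows that $|\delta_k|\le\eta_k$ and $\sigma_k\le\lambda_k\sigma_{k-1}+\eta_k$. By (13),

$$
\sqrt{\omega_k}\,\sigma_k\le\tfrac56\sqrt{\omega_{k-1}}\,\sigma_{k-1}+\sqrt{308\,\mathcal E_k}.
$$

Taking $\ell^2$ norms in $k$ and using (15), we obtain

$$
\sum_{k\ge0}\omega_k(\sigma_k^2+\delta_k^2)\le C\mathcal E. \tag{16}
$$

Define the step function $F$ by $F_v=\bar f_{k-1}$ for $v\in U_k$. For $k\ge1$ and a layer $\mathcal L\subset U_k$, put

$$
\Delta(\mathcal L)^2=\sum_{v\in\mathcal L}m_v(f_v-\bar f_{k-1})^2 .
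$$

On the preceding layer $V_{k-1}$, use the same definition with the constant weight $m_{t_{k-1}}$. This weight dominates all weights in $U_k$, and $\Delta(V_{k-1})^2\le\omega_{k-1}\sigma_{k-1}^2$. The argument for (14) shows that consecutive layers $\mathcal L'$ and $\mathcal L$ satisfy

$$
\Delta(\mathcal L)\le\sqrt2\,\Delta(\mathcal L')+\sqrt{\mathcal E_k}.
$$

Each stage has seven layers, so (15) and (16) imply

$$
\sum_vm_v(f_v-F_v)^2\le C\mathcal E. \tag{17}
$$

**Variation between the stages.** Let $k_*$ be the smallest index with $H(t_{k_*})\ge1/2$. If $k_*\ge1$, then $T(t_{k_*-1})>1/2$. For those $k$ with $t_k<N$, put $c_k=t_km_{t_k+1}\le\omega_k$. Since $t_{k+1}=2t_k$, definition (8) gives

$$
T(t_k)\sum_{j=k_*}^k\frac1{c_j}\le2\Theta(a)\quad(k\ge k_*,\ t_k<N),
\qquad
H(t_k)\sum_{j=k}^{k_*-1}\frac1{c_j}\le2\Theta(a)\quad(k<k_*).
$$

For $k\ge k_*$, the function $F-\bar f_{k_*-1}$ equals $\sum_{j=k_*}^k\delta_j$ on $U_{k+1}$. For $k<k_*$, it equals $-\sum_{j=k}^{k_*-1}\delta_j$ on $U_k$. It vanishes on $U_{k_*}$. Apply (12) on each side of $U_{k_*}$, with the total weights of the stages as the numbers $\pi_k$. Using (16), we get

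$$
\operatorname{Var}(F)\le\sum_vm_v(F_v-\bar f_{k_*-1})^2\le8\Theta(a)\sum_{k:\,t_k<N}c_k\delta_k^2\le C\Theta(a)\mathcal E .
$$

Together with (17), this proves $\operatorname{Var}(f)\le C\Theta(a)\mathcal E$. ∎
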